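# CarryLDS: Bit-Optimal Distillation for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the sharp leading constant, how many bits of recurrent state are needed to evaluate a convolution online. The answer is a sum of approximate Hankel ranks over dyadic time scales. Each unit of rank costs one bit per octave for adversarial inputs and half a bit for Gaussian inputs. The lower bounds allow arbitrary nonlinear, time-varying recurrences. A multirate recurrence that carries rounding errors between registers matches them, up to a change in accuracy that we quantify.

For a single-input linear dynamical system (LDS), the cost of long memory turns out to be the length of the shortest tour through its eigenvalues in the hyperbolic plane. Real eigenvalues lie on one geodesic, so a symmetric LDS pays for long memory once, whereas an oscillatory LDS can pay once per mode. For symmetric systems of arbitrary dimension and effective memory $L$, the optimal worst-case cache at accuracy $\varepsilon$ has $(2/\pi^2+o(1))\log_2 L\,\ln^2(1/\varepsilon)$ bits.

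## 1 Introduction

Recurrent sequence models are attractive for generation because their cache does not grow with the context. Their basic component is the linear dynamical system

$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0,$$

which convolves its input with the filter $G_s=CA^sB$.

Spectral filtering [1, 2] learns such filters by convex optimization when $A$ is symmetric. Shah, Fortgang, Druchyna and Hazan [3] introduced SpectraLDS, which converts the learned convolution back into a small diagonal LDS. Their language model keeps 160 state coordinates per channel. These coordinates are held in 64-bit arithmetic, although the rest of the network uses 16 bits, and the authors leave lower precision as an open question.

The question reflects a real obstacle. A mode with time constant $\tau$ accumulates rounding errors for about $\tau$ steps, so its register needs on the order of $\log\tau$ extra bits. A bound on the state dimension therefore does not bound the cache. We ask for the smallest number of bits that any recurrent model can keep while reproducing a given convolution.

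### 1.1 Our Contribution

- **A formula for every stable filter.** Theorem 1 expresses the optimal number of bits through Hankel ranks, for both adversarial and Gaussian inputs. Algorithm 1 attains it.
- **Memory is a tour length.** Theorem 2 evaluates the formula from the eigenvalues of $A$. The upper bound does not depend on the conditioning of the realization.
- **The optimal cache for symmetric systems.** Theorem 3 gives its exact asymptotic size, independently of the hidden dimension.

## 2 Related Work

Distillation is usually measured in real coordinates. This is the case for Laughing Hyena [4], SpectraLDS and its extension to nonlinear dynamics [3, 5], the online convolution bounds of Andersson and Yehudayoff [6], and Song's bounds for algebraically decaying filters [7]. Hutter, Gül and Bölcskei [8] count the bits that describe a system's weights. We count the bits in its running state.

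Finite-precision filtering is classical. Mullis and Roberts [9] optimized word lengths among realizations rounded at every step, under a white-noise model of rounding. Our algorithm uses three familiar devices: error feedback [10], multirate processing [11] and subtractive dither [12]. Recent work quantizes the states of recurrent language models [13, 14, 15]. These papers analyze particular rounding schemes, whereas our benchmark is the best finite-state recurrence.

The closest lower bounds concern counting. Braverman, Garg and Woodruff [16] showed that the majority of $n$ random bits needs $\Omega(\log n)$ memory, and proved versions for several counters. Our Gaussian lower bound builds on their idea of measuring information about old inputs conditionally on an earlier memory state. For deterministic approximate counting, see Ajtai et al. [17] and Wang [18]. Cohen and Strauss [19] studied the storage needed for time-decaying sums. Information is also summed over dyadic scales in cell-probe time bounds for convolution [20].

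In our problem all modes read the same stream and can share bits. The task is to find exactly how much they can share.

## 3 Token Generation and Memory

Let $G_s\in\mathbb R^{m\times d}$ be the filter of a finite-dimensional LDS with spectral radius below one. This includes every finite convolution. Throughout, $\log$ has base two.

A *machine with $S$ bits* has a state $M_t$ in a set of size at most $2^S$, a fixed initial state, and arbitrary measurable maps

$$M_t=f_t(M_{t-1},u_t),\qquad \hat y_t=g_t(M_t).$$

Only the cache is charged. Weights, the token index and computation within a step are free. We consider two input models, indexed by $q$.

**Adversarial inputs ($q=1$).** The machine is deterministic and $u_t\in[-1,1]^d$. Its loss at time $t$ is $e_t=\sum_{i\le m}\sup_u|y_{t,i}-\hat y_{t,i}|$.

**Gaussian inputs ($q=2$).** The $u_t$ are independent $N(0,I)$ vectors. The initial state and all maps may use a common random tape $\omega$, independent of the inputs. The loss is $e_t=\mathbb E\|y_t-\hat y_t\|_2^2$.

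A machine has *error at most $\varepsilon$* if $\limsup_T T^{-1}\sum_{t\le T}e_t\le\varepsilon^q$. Let $S_q(\varepsilon)$ be the least number of bits of such a machine.

| $h$ normalized modes, time constants of order $L$ | Leading term in the number of bits |
|---|---|
| Real modes, each stored separately | $\frac hq\log L$ |
| Real modes, stored jointly | at most $\frac 2q\log L$ |
| Modes at equally spaced angles, stored jointly | $\frac hq\log L$ |

*Table 1: Consequences of Theorem 2 when $h$ is fixed, $L\to\infty$ and $\log\log L\ll\log(1/\varepsilon)\ll\log L$.*

## 4 Problem Background

### 4.1 Hankel Ranks

Let $H=(G_{s+a})_{s,a\ge0}$ be the block Hankel matrix of the filter, and let $H_n$ consist of its first $n$ block columns. Thus $H_n$ maps the last $n$ inputs to their effect on all present and future outputs. For matrices and filters, $\|\cdot\|_q$ is the entrywise $\ell_q$ norm. Define

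$$\operatorname{rk}_n(E)=\min\{\operatorname{rank}F:\|H_n-F\|_q^q\le E\},\qquad 
\mathcal R_q(\varepsilon)=\frac1q\sum_{n=1,2,4,\dots}\operatorname{rk}_n(n\varepsilon^q).$$

The sum has finitely many nonzero terms. For $q=2$ it can be read from singular values.

Our construction uses the realization whose state is the sequence of future outputs. The state space is the column space of $H$, the map $A$ is the left shift, $B=H_1$, and $Cx=x(0)$. In particular,

$$\|x\|_q^q=\|Cx\|_q^q+\|Ax\|_q^q.\tag{1}$$

### 4.2 Hyperbolic Geometry of the Eigenvalues

The hyperbolic distance between points $\lambda,\nu$ of the unit disc is $\ln\frac{1+\varrho}{1-\varrho}$, where $\varrho=|\lambda-\nu|/|1-\lambda\bar\nu|$. For a finite multiset $\Lambda$, let $\operatorname{Tour}(\Lambda)$ be the length of the shortest closed path through $0$ and all points of $\Lambda$.

The time constant of $\lambda$ is $\tau_\lambda=1/(1-|\lambda|)$. Its *normalized mode* is

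$$x_t^\lambda=(1-|\lambda|^q)^{1/q}\sum_{s=0}^{t-1}\lambda^su_{t-s}.$$

For $q=1$ and $\lambda\in[0,1)$, this is the normalization used in [3].

## 5 Algorithm and Main Result

### 5.1 A General Transformation from an LDS to a Finite-State Recurrence

Choose powers of two $1=n_0<n_1<\dots<n_J$. Register $j$ is rewritten every $n_{j-1}$ steps. A routine $\mathrm{Split}_j$ writes a vector approximately as $z+w'$. The part $z$ comes from a finite codebook and is stored. The remainder $w'$ resembles the effect of $n_{j-1}$ recent inputs, so the faster registers already have room for it. Appendix A.4 specifies the codebooks.

> **Algorithm 1: CarryLDS**
>
> $\mathrm{Run}(j,w)$ starts with a seed $w$ and lasts $n_j$ steps.
>
> 1. If $j=0$, wait for the next input $u$ and return $Bu$.
> 2. Set $v\leftarrow w$.
> 3. Repeat $n_j/n_{j-1}$ times:
>    - Compute $(z,w')\leftarrow\mathrm{Split}_j(v)$ and write $z$ to register $j$.
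>    - Set $v\leftarrow A^{n_{j-1}}z+\mathrm{Run}(j-1,w')$.
> 4. Return $v$.
>
> Call $\mathrm{Run}(J,0)$ repeatedly and discard its return values. At time $t$, output $C\sum_jA^{t-t_j}z_j$, where $z_j$ is the content of register $j$ and $t_j$ is the time it was written.

The vectors $v,w,w'$ exist only within one transition. Only the registers persist between tokens.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $G$ be any filter as in Section 3, let $q\in\{1,2\}$ and $\varepsilon>0$, and let $p$ be a positive integer. Put $\ell=\log(4+\|H\|_q/\varepsilon)$ and*

$$\Delta=\begin{cases}\log\big(\ell+\mathcal R_1(32^{-p}\varepsilon)\big),&q=1,\\ \log\ell,&q=2.\end{cases}$$

*If $p\ge c\Delta$, then*

$$\Big(1-\frac{c\Delta}p\Big)\mathcal R_q(32^{p}\varepsilon)\ \le\ S_q(\varepsilon)\ \le\ \Big(1+\frac{c\Delta}p\Big)\mathcal R_q(32^{-p}\varepsilon).$$

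*Algorithm 1 achieves the upper bound.*

To obtain factors $1\pm\gamma$ for fixed $\gamma$, the accuracy changes by a power of $\ell$ in the Gaussian model, with no further dependence on any dimension. In the adversarial model it changes by a power of $\ell+\mathcal R_1$. Theorems 2 and 3 have no such change in accuracy.

### 5.2 Memory and the Tour of the Eigenvalues

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $c_\gamma$ such that the following holds for $q\in\{1,2\}$. Let $\Lambda$ be a multiset of $h$ points in the open unit disc, closed under conjugation, and put $L=2\max_{\lambda\in\Lambda}\tau_\lambda$.*

*(a) Every single-input LDS with eigenvalues $\Lambda$, with any number of outputs, satisfies for $0<\varepsilon\le\|G\|_q$*

$$S_q(\varepsilon)\le(1+\gamma)\frac{\operatorname{Tour}(\Lambda)}{2q\ln2}+c_\gamma h\log\frac{2h\|G\|_q}{\varepsilon}.$$

*(b) If the outputs are the real and imaginary parts of all the modes $x^\lambda$, $\lambda\in\Lambda$, and $\varepsilon\le(2h\log L)^{-c_\gamma}$, then*

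$$S_q(\varepsilon)\ge(1-\gamma)\frac{\operatorname{Tour}(\Lambda)}{2q\ln2}-c_\gamma h\log(2h).$$

Storing real modes separately corresponds to returning to the origin after visiting each eigenvalue. Joint storage allows the shortest tour. For real eigenvalues $\operatorname{Tour}(\Lambda)\le4\ln L$, so each input channel of a SpectraLDS filter bank with stable poles can be run with

$$(1+\gamma)\frac2q\log L+c_\gamma h\log\frac{2h\|G\|_q}{\varepsilon}$$

bits. The mixing matrix enters only through the norm of the filters it produces. In particular, the conditioning parameter $\lambda_{\max}$ of [3] does not appear.

In contrast, $h$ equally spaced eigenvalues of modulus $1-2/L$ have tour length at least $2h\ln(L/h)-O(h)$.

### 5.3 Symmetric Systems of Arbitrary Dimension

Let $\mathcal S_q(L)$ consist of all systems with outputs $(c_ix_t^{\alpha_i})_{i\le h}$, where $h$ is arbitrary, the $\alpha_i$ are real with $|\alpha_i|\le1-2/L$, and $\sum_i|c_i|^q\le1$.

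For $q=2$, these outputs describe the full state of any single-input symmetric LDS with $\|A\|\le1-2/L$ and stationary state variance at most one. For $q=1$, summing them gives any $\ell_1$-bounded mixture of normalized geometric filters.

**Theorem 3.** *Let $L\to\infty$ and $\varepsilon\to0$, with $\ln\ln L=o(\ln\frac1\varepsilon)$ and $\ln\ln\frac1\varepsilon=o(\ln L)$. For both $q=1$ and $q=2$,*

$$\sup_{G\in\mathcal S_q(L)}S_q(\varepsilon)=\Big(\frac2{\pi^2}+o(1)\Big)\log L\,\ln^2\frac1\varepsilon .$$

The lower bound already holds for describing the output at a single time. For this class, maintaining the description online therefore costs nothing extra to leading order.

## 6 Conclusion and Discussion

The cache needed for a convolution is governed by its Hankel ranks across time scales. For an LDS this gives a geometric explanation of why real eigenvalues are cheaper to store than complex ones.

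The results concern cache size and time-averaged error. We do not bound running time or table size, and the adversarial codebooks come from a covering argument. Theorem 1 also leaves a gap at accuracies where $\mathcal R_q$ changes substantially between $32^{-p}\varepsilon$ and $32^p\varepsilon$. Closing that gap and finding a fast implementation remain open.

## References

[1] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[2] N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv:2312.06837.

[3] D. Shah, S. Fortgang, S. Druchyna, E. Hazan. SpectraLDS: Provable distillation for linear dynamical systems. arXiv:2505.17868.

[4] S. Massaroli et al. Laughing Hyena Distillery: Extracting compact recurrences from convolutions. arXiv:2310.18780.

[5] L. Galanti, D. Shah, S. Fortgang, E. Hazan. Spectral distillation: From nonlinear dynamics to linear state-space models. arXiv:2608.05416.

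[6] J. D. Andersson, A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181.

[7] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

[8] C. Hutter, R. Gül, H. Bölcskei. Metric entropy limits on recurrent neural network learning of linear dynamical systems. arXiv:2105.02556.

[9] C. Mullis, R. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. IEEE Trans. Circuits Syst., 1976.

[10] T. Thong, B. Liu. Error spectrum shaping in narrow-band recursive filters. IEEE Trans. ASSP, 1977.

[11] R. Crochiere, L. Rabiner. *Multirate Digital Signal Processing.* Prentice-Hall, 1983.

[12] L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol., 1964.

[13] H. Chen, J. He. Low-bit recurrent states in hybrid language models. arXiv:2609.30950.

[14] P. Nazari, N. Tumma, D. Rus, T. K. Rusch. Quantizing recurrent language models is easier than you think. arXiv:2611.01864.

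[15] M. Shin. Joint KV-cache and recurrent-state quantization in hybrid linear-attention LLMs. arXiv:2611.38968.

[16] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[17] M. Ajtai et al. The white-box adversarial data stream model. PODS, 2022.

[18] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. SODA, 2025.

[19] E. Cohen, M. Strauss. Maintaining time-decaying stream aggregates. PODS, 2003.

[20] R. Clifford, M. Jalsenius, B. Sach. Time bounds for streaming problems. Theory of Computing, 2019.

[21] B. Ninness, F. Gustafsson. A unifying construction of orthonormal bases for system identification. IEEE Trans. Automat. Control, 1997.

## A Appendix

### A.1 Notation

Put $b=2^p$, $J=\lceil\ell\rceil+5$ and $\kappa=\ell^{c_0}$. Here $c_0$ is a sufficiently large absolute constant, and in particular $\kappa\ge16(J+1)^2$. By choosing $c$ large in Theorem 1, we may assume

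$$b\ge64\kappa^2,\qquad\text{and, if }q=1,\qquad b\ge\kappa\big(1+\mathcal R_1(\varepsilon/b^5)\big)^2.\tag{2}$$

We set $H_0=0$. Each input model has a potential $\Psi_n(E)$, which measures the bits needed to describe the effect of $n$ inputs with loss $E$.

**For $q=1$.** Let $\mathbb B$ be the unit ball of $\ell_1$ and let $Z_n=H_n[-1,1]^{nd}$. Then

$$Z_{a+n}=Z_a+A^aZ_n,\qquad A\mathbb B\subseteq\mathbb B.$$

A set is *$E$-separated* if its pairwise $\ell_1$ distances exceed $E$. Let $\Psi_n(E)$ be the logarithm of the largest size of an $E$-separated subset of $Z_n$. Balls of radius $E$ around such a largest subset cover $Z_n$.

The *width* of a set of sequences is

$$\operatorname{wd}(D)=\sum_{s,i}\sup_{x\in D}|x(s)_i|.$$

Width is subadditive, dominates $\sup_D\|x\|_1$, and satisfies $\operatorname{wd}(F[-1,1]^{nd})=\|F\|_1$. If $D$ lies in an $r$-dimensional subspace, expansion in an Auerbach basis gives

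$$\operatorname{wd}(D)\le r\sup_{x\in D}\|x\|_1.\tag{3}$$

**For $q=2$.** Let $W_n=H_nH_n^\top$, acting on the finite-dimensional state space. Then $W_{a+n}=W_a+A^aW_n(A^a)^\top$. Define

$$\Psi_n(E)=\frac1{2\ln2}\max_{\beta\ge0}\big[\ln\det(I+\beta W_n)-\beta E\big].$$

Let $\beta=\beta_n(E)$ be the maximizer and $\sigma_i$ the eigenvalues of $W_n$. The optimality conditions give

$$\sum_i\frac{\sigma_i}{1+\beta\sigma_i}\le E,\qquad \rho_n(E):=\beta E=\sum_i\frac{\beta\sigma_i}{1+\beta\sigma_i}.\tag{4}$$

Both $\beta_n(E)$ and $\rho_n(E)$ are nondecreasing in $n$ and nonincreasing in $E$. Differentiating the maximum gives

$$\Psi_n(E)-\Psi_n(\theta E)=\frac12\int_E^{\theta E}\rho_n(E')\,d\log E'.\tag{5}$$

In both models, $\Psi_n(E)$ is nonnegative, nondecreasing in $n$ and nonincreasing in $E$. It vanishes when $E\ge2\|H\|_q^q$.

### A.2 Analysis of Theorem 1

The proof uses three statements. The first identifies the slope of the potential with a rank.

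**Lemma 4.** *For $\theta\ge1$,*

$$\frac{1-1/b}{q}\operatorname{rk}_n(b\theta E)\log\frac\theta{16}\le\Psi_n(E)-\Psi_n(\theta E)\le\frac{\operatorname{rk}_n(E/b)}{q(1-1/b)}\log(8\theta).$$

*For the left inequality with $q=1$, assume $2\operatorname{rk}_n(E)^2\le b$.*

**Proposition 5.** *Fix an integer $0\le o<p$. Let $n_{-1}=0$, and for $j\ge0$ let $n_j=2^ob^j$ and $E_j=b^3n_j\varepsilon^q$. Then*

$$S_q(\varepsilon)+\frac2b\ge\sum_{j=0}^J\big[\Psi_{n_j}(E_j)-\Psi_{4n_{j-1}}(E_j/\kappa)\big].$$

**Proposition 6.** *Fix an integer $1\le o\le p$. Let $n_0=1$, and for $j\ge1$ let $n_j=2^ob^{j-1}$ and $E_j=n_j\varepsilon^q/b^3$. Algorithm 1 has error at most $\varepsilon$, and its number of bits is at most*

$$\sum_{j=1}^J\big[\Psi_{2n_j}(E_j/\kappa)-\Psi_{n_j}(2bE_j)\big].$$

*Proof of Theorem 1.* Sum Proposition 5 over the $p$ offsets. Each dyadic scale up to the top level occurs once, and larger scales contribute zero. Reindexing the negative terms gives, with $n$ ranging over powers of two,

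$$p\Big(S_q(\varepsilon)+\frac2b\Big)\ge\sum_n\Big[\Psi_n(b^3n\varepsilon^q)-\Psi_n\Big(\frac b{4\kappa}\,b^3n\varepsilon^q\Big)\Big].$$

By Lemma 4 and (2), the right side is at least

$$(1-1/b)\,\big(p-\log(64\kappa)\big)\,\mathcal R_q(b^5\varepsilon).$$

We have $\log\kappa=O(\Delta)$. Since $\mathcal R_q$ is either zero or at least $1/2$, the term $2/b$ can be absorbed. This proves the lower bound.

Summing Proposition 6 over its offsets and reindexing the positive terms gives

$$pS_q(\varepsilon)\le\sum_n\Big[\Psi_n\Big(\frac{n\varepsilon^q}{2\kappa b^3}\Big)-\Psi_n\Big(\frac{2n\varepsilon^q}{b^2}\Big)\Big]\le\frac{p+\log(32\kappa)}{1-1/b}\,\mathcal R_q(\varepsilon/b^5).$$

The best offset achieves this bound. ∎

*Proof of Lemma 4 for $q=2$.* The Eckart–Young theorem and (4) give

$$\rho_n(E)\le\operatorname{rk}_n(E/b)+\rho_n(E)/b.$$

Next, let $k$ be the number of indices with $\beta\sigma_i>b-1$. By (4), $\rho_n(E)\ge(1-1/b)k$, and the other eigenvalues sum to at most $bE$. Hence $k\ge\operatorname{rk}_n(bE)$. Insert both bounds in (5). ∎

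*Proof of Lemma 4 for $q=1$.* For the upper bound, choose $F$ of rank $r=\operatorname{rk}_n(E/b)$ with $\|H_n-F\|_1\le E/4$. Cover $Z_n$ by $2^{\Psi_n(\theta E)}$ balls of radius $\theta E$ centered in $Z_n$. Consider an $E$-separated subset of $Z_n$ inside one ball. Replacing each $H_nu$ by $Fu$ gives an $E/2$-separated subset of an $r$-dimensional ball of radius $(\theta+\frac12)E$. By volume, it has at most $(4\theta+3)^r$ points.

For the lower bound, put $R=\operatorname{rk}_n(E)$ and $r=\operatorname{rk}_n(b\theta E)$. We may assume $r\ge1$ and $\theta>16$. Choose $F$ of rank $R$ with $\|H_n-F\|_1\le E$. John's theorem provides a Euclidean norm $|\cdot|$ on its range and an ellipsoid $\mathcal E$ such that

$$|x|\le\|x\|_1\le\sqrt R\,|x|,\qquad \mathcal E\subseteq F[-1,1]^{nd}\subseteq\sqrt R\,\mathcal E.$$

Let $a_1\ge a_2\ge\dots$ be the semiaxes of $\mathcal E$, and let $\Pi$ project onto the first $r-1$ axes. By (3), $\|F-\Pi F\|_1\le R^2a_r$. The definition of $r$ forces $b\theta E<E+R^2a_r$, so $a_r\ge\theta E$.

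Thus $F[-1,1]^{nd}$ contains an $r$-dimensional $\ell_1$ ball of radius $\theta E/4$. This ball contains at least $(\theta/16)^r$ points that are $4E$-separated. Replacing $Fu$ by $H_nu$ gives $2E$-separated points of $Z_n$ with norm at most $\theta E/4+E$. Their sums with a $\theta E$-separated subset of $Z_n$ are $2E$-separated in $2Z_n$. Dividing by two proves the claim. ∎

### A.3 The Lower Bound: Proof of Proposition 5

Fix a machine with $S$ bits and error at most $\varepsilon$. Write

$$X_{t,n}=\sum_{a<n}A^aBu_{t-a}$$

for the effect of the input block $(t-n,t]$. In both models we first show that the two boundary states of a typical block nearly determine its effect.

**Gaussian inputs.** Put $\xi_{t,n}=X_{t,n}-\mathbb E[X_{t,n}\mid M_{t-n},M_t,\omega]$.

Fix an output time $t'$, and cut time at one residue class modulo $n$. Condition on $\omega$, on the states at the cuts up to $t'$, and on the inputs outside complete blocks. This fixes $\hat y_{t'}$. The constraint on each block involves only its own inputs and its two boundary states. The blocks therefore remain independent, and

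$$e_{t'}\ge\sum_t\mathbb E\|\xi_{t,n}(t'-t)\|_2^2,$$

where $t$ runs over the ends of complete blocks.

Sum over the $n$ residue classes and over $t'\le T$. The omitted lags contribute $O(1)$ as $T\to\infty$, because the filter decays exponentially. Hence

$$\limsup_T\frac1T\sum_{t=n}^T\mathbb E\|\xi_{t,n}\|_2^2\le n\varepsilon^2.\tag{6}$$

Now fix $t\ge n_J$. Let $U_j$ be the inputs in $(t-n_j,t-n_{j-1}]$, let $\mathcal F_j$ be generated by $\omega$ and all earlier inputs, and put $\hat X_j=X_{t,n_j}-\xi_{t,n_j}$. Since $U_j$ is independent of $\mathcal F_j$, the chain rule gives

$$S\ge\sum_{j=0}^JI(U_j;M_t\mid\mathcal F_j)\ge\sum_{j=0}^JI(U_j;\hat X_j).$$

Put $W=W_{n_j}$, $V=W_{n_{j-1}}$ and $\beta=\beta_{n_j}(E_j)$. If $\beta=0$, the $j$th term of Proposition 5 is nonpositive and needs no proof.

Otherwise, form $X'$ from $X_{t,n_j}$ by resampling its last $n_{j-1}$ inputs and adding independent $N(0,\beta^{-1}I)$ noise. Then $X'\sim N(0,W+\beta^{-1}I)$, and $X'$ is independent of $\hat X_j$ given $U_j$. The second-moment matrix of $X'-\hat X_j$ is at most

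$$\beta^{-1}I+3V+2\,\mathbb E\,\xi_{t,n_j}\xi_{t,n_j}^\top.$$

Apply data processing, the Gaussian maximum-entropy bound, and $\ln\det(M+Q)\le\ln\det M+\operatorname{tr}Q$ for $M\succeq I$ and $Q\succeq0$. This gives

$$2\ln2\cdot I(U_j;\hat X_j)\ge\ln\det(I+\beta W)-\ln\det(I+3\beta V)-2\beta\,\mathbb E\|\xi_{t,n_j}\|_2^2.$$

Average over $t$, and use (6) with $n_j\varepsilon^2\le E_j/3$. The right side becomes at least

$$\big[\ln\det(I+\beta W)-\beta E_j\big]-\big[\ln\det(I+3\beta V)-3\beta E_j/9\big].$$

So level $j$ contributes at least $\Psi_{n_j}(E_j)-\Psi_{n_{j-1}}(E_j/9)$ bits, which suffices.

**Adversarial inputs.** Fix an input sequence. Let $D_{t,n}$ be the set of changes in $X_{t,n}$ obtained by replacing the block with any admissible block that also takes $M_{t-n}$ to $M_t$. It contains zero.

Disjoint blocks ending by time $t'$ can be replaced independently without changing $\hat y_{t'}$. For each output coordinate, the ranges of their contributions therefore sum to at most twice its worst-case error. Summing as in the proof of (6), we obtain, uniformly over input sequences,

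$$\frac1T\sum_{t=n}^T\operatorname{wd}(D_{t,n})\le2n\varepsilon+o(1).\tag{7}$$

Choose a maximal set $\mathcal P_j\subseteq[-1,1]^{n_jd}$ such that distinct $\pi,\pi'\in\mathcal P_j$ satisfy

$$A^{n_{j-1}}H_{n_j}(\pi-\pi')\notin2JZ_{3n_{j-1}}+\tfrac14E_j\mathbb B.\tag{8}$$

Since $Z_{n_j}\subseteq Z_{n_{j-1}}+A^{n_{j-1}}Z_{n_j}$, maximality shows that $Z_{n_j}$ is covered by $|\mathcal P_j|$ translates of $(2J+1)Z_{3n_{j-1}}+\frac14E_j\mathbb B$. Cover the first summand by balls of radius $E_j/4$. The resulting balls have radius $E_j/2$, so each contains at most one point of an $E_j$-separated set. Consequently,

$$\log|\mathcal P_j|\ge\Psi_{n_j}(E_j)-\Psi_{4n_{j-1}}(E_j/\kappa).\tag{9}$$

We build a random input from pulses. For $j\ge1$, a level-$j$ pulse of length $n_j$ ends at every multiple of $n_{j-1}$. A level-zero pulse of length $n_0$ ends at every time. The pulses are independent, and each is uniform in its set $\mathcal P_j$. The input is their sum multiplied by $\eta=1/(b(J+1))$. It is admissible because at most $b$ pulses of each level overlap.

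Call a run *good at time $t$* if $\operatorname{wd}(D_{t,2n_j})\le\eta E_j/4$ for all $j$. By (7) and Markov's inequality, the long-run average probability of failure is at most

$$16(J+1)^2/b^2<1/b.$$

Fix $t\ge2n_J$ at which the failure probability is below $1/b$. Let $\pi_j$ be the last level-$j$ pulse to end by time $t$. It is supported in $(t-2n_j,t]$ and ended $a_j\le n_{j-1}$ steps earlier. Fix all other pulses so that a fraction at least $1-1/b$ of the tuples $(\pi_0,\dots,\pi_J)$ give good runs.

Distinct good tuples lead to distinct states $M_t$. To see this, suppose two of them reach the same state, and let $j$ be the largest index at which they differ. The runs also share $M_{t-2n_j}$, so

$$\eta\big[A^{a_j}H_{n_j}(\pi_j-\pi_j')+z\big]\in D_{t,2n_j}\subseteq\tfrac14\eta E_j\mathbb B$$

for some $z\in2JZ_{2n_{j-1}}$ contributed by the lower levels. Applying $A^{n_{j-1}-a_j}$ contradicts (8).

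Therefore $2^S\ge(1-1/b)\prod_j|\mathcal P_j|$, and (9) completes the proof. ∎

### A.4 The Upper Bound: Proof of Proposition 6

Consider a call $\mathrm{Run}(j,w)$ started at time $s$. Its *ideal state* is

$$x_t=A^{t-s}w+X_{t,t-s}.$$

Its *represented state* $\hat x_t$ is $\sum_{i\le j}A^{t-t_i}z_i$ for $s\le t<s+n_j$, and is the return value at $t=s+n_j$.

The choice of $J$ gives $E_J\ge b\|H\|_q^q$. A top-level call ignores all earlier inputs. By (1), this adds at most $\|H\|_q^q/n_J\le\varepsilon^q/b^4$ to the average loss. For $q=2$ we use here that the ignored contribution is centered and independent of the call's error.

We will show that register $j$ needs at most

$$\Psi_{2n_j}(E_j/\kappa)-\mathbf 1_{j\ge2}\,\Psi_{n_{j-1}}(2E_j)\tag{10}$$

bits. These quantities sum to the bound in Proposition 6, since $\Psi_{n_J}(2bE_J)=0$.

#### Adversarial inputs

The seed at level $j\ge1$ will lie in $Z_{n_j}$, and the seed at level zero will be $0$. Define

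$$K_0=Z_1,\qquad K_{j,0}=Z_{n_j},\qquad K_{j,l+1}=A^{n_{j-1}}K_{j,l}+K_{j-1},\qquad K_j=K_{j,n_j/n_{j-1}}.$$

Induction gives

$$K_{j,l}=A^{ln_{j-1}}Z_{n_j}+Z_{ln_{j-1}}+\sum_{1\le i<j}A^{n_i}Z_{ln_{j-1}}\subseteq(J+1)Z_{2n_j}.$$

Put $V=Z_{n_{j-1}}$ for $j\ge2$ and $V=\{0\}$ for $j=1$. As in Ruzsa's covering lemma, choose a maximal codebook $\mathcal C_{j,l}\subseteq K_{j,l}$ in which no two distinct points differ by an element of $V+E_j\mathbb B$. Every $v\in K_{j,l}$ can then be written as

$$v=z+w'+e,\qquad z\in\mathcal C_{j,l},\quad w'\in V,\quad e\in D_j:=E_j\mathbb B\cap(2J+3)Z_{2n_j}.$$

In iteration $l=0,1,\dots$, the routine $\mathrm{Split}_j$ returns $(z,w')$ and drops $e$. By induction, the current vector lies in $K_{j,l}$ and the return value lies in $K_j$. The algorithm is thus well defined.

*Size.* Add $\mathcal C_{j,l}$ to a largest $E_j$-separated subset of $V/2$. All the sums are $E_j$-separated and lie in $(J+2)Z_{2n_j}$. This proves (10).

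*Error.* Let $r_j=\operatorname{rk}_{2n_j}(E_j/(2J+3))$. Using the corresponding approximation to $H_{2n_j}$, split each element of $D_j$ into two parts. One lies in a fixed set of width at most $E_j$. The other has norm at most $2E_j$ and lies in a fixed $r_j$-dimensional space. By (3),

$$\operatorname{wd}(D_j)\le(2r_j+1)E_j.$$

The difference $x_t-\hat x_t$ is the sum of the dropped vectors, each shifted by its age. Level $j$ drops one vector every $n_{j-1}$ steps. The resulting average loss is at most

$$\sum_j\frac{(2r_j+1)E_j}{n_{j-1}}\le\frac{\big(2\mathcal R_1(\varepsilon/b^5)+J\big)\varepsilon}{b^2}\le\frac\varepsilon2,$$

by (2). This completes the adversarial case.

#### Gaussian inputs

All norms in this part are Euclidean. At level $j$ put $W=W_{2n_j}$ and $V=W_{n_{j-1}}$, except that $V=0$ for $j=1$. Put $\beta=\beta_{2n_j}(E_j)$ and $\rho=\beta E_j$. Let $\Pi$ project onto the span $U$ of the eigenvectors of $W$ with $\beta\sigma_i>1$, and let $r=\dim U$. By (4),

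$$r\le2\rho,\qquad r/\beta+\operatorname{tr}(\Pi^\perp W)\le2E_j.\tag{11}$$

If $r=0$, nothing is stored, $\mathrm{Split}_j$ returns zeros, and $r/\beta$ is read as zero.

A subscript $U$ denotes compression to $U$, where we fix an orthonormal basis. For a large absolute constant $c_1$, define

$$N=V_U+\beta^{-1}I,\qquad K=\{x\in U:\|W_U^{-1/2}x\|^2\le c_1\ell r\}.$$

Let $P_K$ be the nearest-point projection onto $K$. The routine $\mathrm{Split}_j$ reads a fresh uniform vector $\vartheta\in[-\frac12,\frac12]^r$ from the tape and stores the integer vector

$$k=\operatorname{round}(N^{-1/2}P_Kv+\vartheta).$$

This represents $z=N^{1/2}(k-\vartheta)=P_Kv+N^{1/2}\zeta$, where $\zeta$ is the rounding error. The seed passed down is $w'=-N^{1/2}\zeta$.

Conditionally on all inputs and all earlier dithers, $\zeta$ is uniform on the cube. The rounding errors are therefore mutually independent and independent of the inputs.

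*Size.* The unit cubes centered at the possible values of $k$ lie within Euclidean distance $\frac32\sqrt r$ of $N^{-1/2}K$. Since $N\preceq2W_U$, comparison of volumes bounds their number by

$$\big(O(\sqrt\ell)\big)^r\,(\det W_U/\det N)^{1/2}.$$

Fischer's determinant inequality and $V\preceq W$ give

$$\det(I+\beta V)\le\det(I+\beta V_U)\det(I+\beta W_{U^\perp}).$$

Hence $\det W_U/\det N\le\det(I+\beta W)/\det(I+\beta V)$.

For $j\ge2$ we have $\beta\ge\beta_{n_{j-1}}(E_j)$, so $\frac12\log\det(I+\beta V)\ge\Psi_{n_{j-1}}(E_j)$. The number of bits in the register is therefore at most

$$\Psi_{2n_j}(E_j)+O(\rho\log\ell)-\mathbf 1_{j\ge2}\,\Psi_{n_{j-1}}(E_j).$$

By (5), $\Psi_{2n_j}(E_j/\kappa)\ge\Psi_{2n_j}(E_j)+\frac\rho2\log\kappa$. This proves (10) when $c_0$ is large enough.

*Distance of the ideal state from $K$.* We claim that, throughout a level-$j$ call,

$$\mathbb E\operatorname{dist}(x_t,K)^2\le6bE_j+\varepsilon^2/8.\tag{12}$$

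Use primes for the objects at level $j+1$. The seed is either zero or $-N'^{1/2}\zeta$. We can write $N'=QQ^\top$, where

$$Q=\big[\Pi'W_{n_j}^{1/2},\ \beta'^{-1/2}\Pi'\big].$$

Thus $N'^{1/2}=QO$ for the isometry $O=Q^\top N'^{-1/2}$. Let $O_1$ be its first block. By (11), replacing the seed by $-W_{n_j}^{1/2}O_1\zeta$ changes it by at most $E_{j+1}$ in mean square.

Let $x'$ be the ideal state after this replacement. Since $W_a+A^aW_{n_j}(A^a)^\top\preceq W$ for $a\le n_j$, we have

$$\mathbb Ee^{\langle f,x'\rangle}\le e^{f^\top Wf/2}\quad\text{for every }f.$$

It follows that $\mathbb E\|\Pi^\perp x'\|^2\le2E_j$ and $\mathbb E\|x'\|^4=O(\|H\|_2^4)$. If $r>0$, Jensen's inequality also gives

$$\mathbb E\exp\big(\|W_U^{-1/2}\Pi x'\|^2/(4r)\big)\le\sqrt2.$$

So $\Pr(\Pi x'\notin K)\le\sqrt2e^{-c_1\ell/4}$. By Cauchy–Schwarz, $\mathbb E\operatorname{dist}(x',K)^2\le2E_j+\varepsilon^2/16$ for large $c_1$. Restoring the original seed proves (12).

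*Error.* Define the loss of a level-$j$ call by

$$\mathcal L_j=\mathbb E\Big[\sum_{t=s}^{s+n_j-1}\|C(\hat x_t-x_t)\|^2+\|\hat x_{s+n_j}-x_{s+n_j}\|^2\Big].$$

At level zero only the seed is lost, so (1) and (11) give $\mathcal L_0\le E_1$.

We use the inequality

$$\|P_Kv-x\|^2\le\|v-x\|^2+\operatorname{dist}(x,K)^2.\tag{13}$$

To verify it, put $g=P_Kv-v$. Convexity gives $\langle P_Kx-P_Kv,g\rangle\ge0$, and hence

$$\|x-v\|^2-\|x-P_Kv\|^2\ge2\langle x-P_Kx,g\rangle+\|g\|^2\ge-\|x-P_Kx\|^2.$$

During an iteration starting at time $s'$, the error of the call is $A^{t-s'}(P_Kv-x_{s'})$ plus the error of its child call. The child's error depends only on its seed and on later inputs and rounding errors, so it is independent of the first term. It is an odd function of these symmetric variables, so it has mean zero.

By (1), the squared output errors during this iteration, plus its final squared state error, have total expectation

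$$\mathbb E\|P_Kv-x_{s'}\|^2+\mathcal L_{j-1}.$$

Apply (12) and (13), and sum over the iterations. The intermediate state errors cancel, leaving

$$\frac{\mathcal L_j}{n_j}\le\frac{\mathcal L_{j-1}}{n_{j-1}}+\frac{6bE_j+\varepsilon^2/8}{n_{j-1}}.$$

Thus $\mathcal L_J/n_J\le7J\varepsilon^2/b+\varepsilon^2/4\le\varepsilon^2/2$. ∎

### A.5 Analysis of Theorem 2

Write $\delta(\lambda,\nu)=|1-\lambda\bar\nu|$. This function is symmetric and is at least $1/\tau_\lambda$. It satisfies the triangle inequality because $|\lambda-\nu|\le\delta(\lambda,\nu)$.

The identity $1-\varrho^2=(1-|\lambda|^2)(1-|\nu|^2)/\delta^2$ shows that hyperbolic distance equals $\ln(\delta^2\tau_\lambda\tau_\nu)+O(1)$. Therefore

$$\frac{\operatorname{Tour}(\Lambda)}{2\ln2}=\mathcal T+O(h),\qquad \mathcal T:=\min\sum_{i=1}^h\log\big(\delta(\lambda_{i-1},\lambda_i)\tau_{\lambda_i}\big),\tag{14}$$

where $\lambda_0=0$ and the minimum is over orderings of $\Lambda$.

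**Part (a).** Identify sequences with their generating functions. Number the eigenvalues by increasing modulus and write $\tau_i=\tau_{\lambda_i}$. The Takenaka–Malmquist functions (see [21])

$$\phi_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{k<i}\frac{z-\bar\lambda_k}{1-\lambda_kz}$$

form an orthonormal basis of $\{P(z)/\prod_k(1-\lambda_kz):\deg P<h\}$. Each initial span is invariant under the left shift. Write $G=\sum_ig_i\phi_i$, with $g_i\in\mathbb C^m$.

We need two bounds on the coefficients $\phi_{i,s}$. With $R_i=1+1/(4h\tau_i)$,

$$\sup_s|\phi_{i,s}|=O(\tau_i^{-1/2}\log L),\qquad\sum_s|\phi_{i,s}|^2R_i^{2s}=O(1).\tag{15}$$

The first follows by integrating $|\phi_i|$ over the unit circle. The second is Parseval's identity on $|z|=R_i$, where each factor with $k<i$ has modulus at most $(4h+1)/(4h-1)$.

Fix $\eta\in(0,1)$ and a dyadic $n$. Call an eigenvalue *fast* if $\tau_\lambda\le\eta n$, *slow* if $\tau_\lambda\ge n/\eta$, and *intermediate* otherwise. A slow eigenvalue is a *leader* if its $\delta$-distance from its predecessor in the optimal ordering of (14) exceeds $\eta/n$. The predecessor of any other slow eigenvalue is slow. Consequently, every slow $\lambda$ has a leader $\nu$ with $\delta(\lambda,\nu)\le2h\eta/n$.

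Let $Y_n\subseteq\mathbb C^n$ be spanned by $v_\nu=(\nu^a)_{a<n}$ for the leaders $\nu$, and by $(\phi_{i,a})_{a<n}$ for the intermediate $\lambda_i$. An eigenvalue is intermediate at no more than $2\log(1/\eta)+1$ dyadic scales. The number of scales at which it is a leader is at most one plus its term in (14). Hence

$$\sum_n\dim Y_n\le\mathcal T+2h\log(2/\eta).\tag{16}$$

Let $d_{i,s}$ be the Euclidean distance from $(\phi_{i,s+a})_{a<n}$ to $Y_n$. If $\lambda_i$ is not slow, expand the shifts of $\phi_i$ in $\phi_1,\dots,\phi_i$. Only the fast components can contribute to this distance. Bessel's inequality gives

$$\sum_sd_{i,s}^2\le\sum_{k\text{ fast}}\sum_s|\langle\phi_i,z^s\phi_k\rangle|^2\le\sum_{k\text{ fast}}\sup_{|z|=1}|\phi_k|^2\le2h\eta n.$$

If $\lambda_i$ is slow, approximate its window by $\phi_{i,s}v_\nu$, where $\nu$ is its leader. With normalized measure on the circle, $\int|\phi_i|^2\bar z^a=\lambda_i^a$. Therefore

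$$\sum_sd_{i,s}^2\le\sum_{a<n}\int|\phi_i|^2|\bar z^a-\nu^a|^2\le\sum_{a<n}2|1-(\lambda_i\bar\nu)^a|\le n^2\delta(\lambda_i,\nu)\le2h\eta n.$$

Thus $\sum_{i,s}d_{i,s}^2\le2h^2\eta n$. The sum of the outer products of all these windows does not depend on the orthonormal basis. It is real, because $\Lambda$ is closed under conjugation. By Eckart–Young, we may replace $Y_n$ by a subspace of the same dimension with a real basis, keeping this total bound.

Let $F$ be obtained by projecting the rows of $H_n$ onto $Y_n$. Cauchy–Schwarz gives

$$\|H_n-F\|_2^2\le2h^2\eta n\|G\|_2^2.$$

For $q=1$, (15) gives $\|g_i\|_1=O(\|G\|_1\tau_i^{-1/2}\log L)$ and $\sum_sd_{i,s}^2R_i^{2s}=O(n)$. By Hölder's inequality,

$$\sum_sd_{i,s}\le\Big(\sum_sd_{i,s}^2\Big)^{1/4}\Big(\sum_sd_{i,s}^2R_i^{2s}\Big)^{1/4}\Big(\sum_sR_i^{-s}\Big)^{1/2}=O(h\eta^{1/4}\sqrt{n\tau_i}).$$

It follows that

$$\|H_n-F\|_1\le\sqrt n\sum_{i,s}\|g_i\|_1d_{i,s}=O(nh^2\eta^{1/4}\|G\|_1\log L).$$

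Choose $\eta$ so that $\|H_n-F\|_q^q\le n\varepsilon^q$. Then (16) yields, in both models,

$$q\mathcal R_q(\varepsilon)\le\mathcal T+O\Big(h\log\frac{2h\|G\|_q\log L}\varepsilon\Big).$$

It remains to apply Theorem 1. By (15), $\|H\|_q\le(hL)^{O(1)}\|G\|_q$. All ranks are at most $h$, so in the adversarial model $\mathcal R_1(32^{-p}\varepsilon)=O(h(\ell+p))$. We can therefore ensure $c\Delta/p\le\gamma/2$ with

$$p=O_\gamma\big(\log(2h\|G\|_q\log L/\varepsilon)\big).$$

This proves (a) apart from a term $O_\gamma(h\log\log L)$. For every $\gamma'>0$,

$$h\log\log L\le\gamma'\log L+O_{\gamma'}(h\log(2h)).$$

Since $\operatorname{Tour}(\Lambda)\ge2\ln(L/2)$, that term is absorbed.

**Part (b).** Order the eigenvalues arbitrarily, keep $\lambda_0=0$, and put $\delta_i=\min_{0\le k<i}\delta(\lambda_k,\lambda_i)$. We first show that

$$\mathcal T\le\sum_i\log(\delta_i\tau_i)+h\log(4h+2).\tag{17}$$

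Insert the eigenvalues into a tour one at a time. To insert $\lambda_i$, start at a vertex attaining $\delta_i$ and advance to the first edge $(\nu,\nu')$ with $\delta(\nu,\nu')\ge\delta_i/h$. Such an edge exists, because edges at the origin have $\delta=1$. The triangle inequality gives

$$\delta(\nu,\lambda_i)\le2\delta_i,\qquad \delta(\lambda_i,\nu')\le(2h+1)\delta(\nu,\nu').$$

Inserting $\lambda_i$ on this edge increases the sum in (14) by at most $\log(\delta_i\tau_i)+\log(4h+2)$. This proves (17).

Now suppose $\|H_n-F\|_q^q\le n4^{-q}$. The rows belonging to the mode $x^\lambda$ are the real and imaginary parts of $(1-|\lambda|^q)^{1/q}\lambda^sv_\lambda$. Hence the complex row span of $F$ contains vectors $\tilde v_i$ with

$$\sum_i\|\tilde v_i-v_{\lambda_i}\|_q^q\le n4^{-q}.$$

Consider the indices with $8h/\delta_i\le n\le\tau_i/4$. The matrix $n^{-1}\langle v_{\lambda_i},v_{\lambda_k}\rangle$ on these indices has diagonal entries at least $9/16$. Its other entries have modulus at most $2/(n\delta(\lambda_i,\lambda_k))\le1/(4h)$.

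The corresponding $\tilde v_i$ are linearly independent in both models:

- For $q=2$, the matrix with rows $v_{\lambda_i}/\sqrt n$ has least singular value at least $\sqrt5/4$, while the perturbation has norm at most $1/4$.
- For $q=1$, the matrix $n^{-1}\langle\tilde v_i,v_{\lambda_k}\rangle$ is strictly diagonally dominant by columns, since $9/16>1/4+1/4$.

Counting the dyadic scales for each index and using (17), we get

$$q\mathcal R_q(1/4)\ge\sum_i\log(\delta_i\tau_i)-h\log(64h)\ge\mathcal T-O(h\log(2h)).$$

Apply Theorem 1 at accuracy $32^{-p}/4$, where $\Delta=O(\log(2hp\log L))$. Some $p=O_\gamma(\log(2h\log L))$ gives $c\Delta/p\le\gamma$. Monotonicity of $S_q$ extends the bound to every smaller $\varepsilon$. ∎

### A.6 Analysis of Theorem 3

Put $P=\ln(1/\varepsilon)$ and $X=\ln(L-1)$. The admissible eigenvalues are $\alpha=\tanh(x/2)$ with $|x|\le X$. For two real eigenvalues,

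$$\Big|\frac{\alpha-\alpha'}{1-\alpha\alpha'}\Big|=e^{-\varphi(x-x')},\qquad\varphi(x)=-\ln\tanh\frac{|x|}2,\qquad\int_{\mathbb R}\varphi=\frac{\pi^2}2.$$

**Lower bound.** Take $h=\lfloor4XP/\pi^2\rfloor$ points $x_i\in[-X,X]$ with spacing $2X/h$, and put $c_i=h^{-1/q}$. Since $\varphi$ decreases on $(0,\infty)$,

$$\mathcal D:=\prod_{k<i}e^{-\varphi(x_i-x_k)}\ge\exp\Big(-\frac{\pi^2h^2}{8X}\Big).$$

Use the basis $\phi_k$ from Appendix A.5. The matrix $(\phi_k(\alpha_i))$ is triangular, and its determinant has modulus $\mathcal D\prod_i(1-\alpha_i^2)^{-1/2}$.

For $q=2$, the limiting output covariance therefore has determinant $h^{-h}\mathcal D^2$.

For $q=1$, use the admissible inputs

$$u_{t-s}=\frac1h\sum_k\frac{a_k\phi_{k,s}}{\sup_{s'}|\phi_{k,s'}|},\qquad a\in[-1,1]^h.$$

By (15), the volume of the resulting set of outputs tends to a limit of at least $\mathcal D/(O(h^2\log L))^h$ as $t\to\infty$.

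There are arbitrarily large times with $e_t\le2\varepsilon^q$. At those times, apply the Gaussian maximum-entropy bound to the error if $q=2$, and compare volumes if $q=1$. In either case,

$$S_q(\varepsilon)\ln2\ge hP-\frac{\pi^2h^2}{8X}-O(h\ln(hX))=\Big(\frac2{\pi^2}-o(1)\Big)XP^2.$$

**Upper bound.** We construct real subspaces $Y_n$ with

$$\operatorname{dist}_q(v_\alpha,Y_n)\le n^{1/q}\varepsilon\quad\text{for every admissible }\alpha.$$

The normalization of $\mathcal S_q(L)$ then implies $\operatorname{rk}_n(n\varepsilon^q)\le\dim Y_n$ for every system in the class.

Put $f_n(x)=P-(\ln n-|x|)/q$. Since $\|v_\alpha\|_q^q\le e^{|x|}$, the zero vector suffices when $f_n(x)\le0$. In particular, only $O(X+P)$ dyadic scales need a nonzero subspace.

If $|x|>\ln n$, then $1-|\alpha|<2/n$. For $a<n$, the $k$th term in the binomial expansion of $(1-(1-|\alpha|))^a$ has modulus at most $2^k/k!$. Polynomials in $a$ of degree $O(P)$, multiplied by $(\pm1)^a$, therefore handle all these eigenvalues.

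The remaining set is

$$I_n=\{x:|x|\le\min(X,\ln n),\ f_n(x)>0\}.$$

It consists of at most two intervals of total length at most $4P$, and $f_n\le P$ on it. We use a classical device from rational approximation, a Blaschke product with graded zeros.

Let $\Theta(z)=\prod_{i\le k}\frac{z-\nu_i}{1-\nu_iz}$, with real zeros $\nu_i\in(-1,1)$. Put $\chi(z)=1$ if $q=2$, and $\chi(z)=\alpha^2(z^2-1)/(1-\alpha^2)$ if $q=1$. The function

$$\frac{1-\Theta(\alpha)\Theta(z)\chi(z)}{1-\alpha z}$$

lies in $\{Q(z)/\prod_i(1-\nu_iz):\deg Q\le k+1\}$. This space has dimension $k+2$ and does not depend on $\alpha$. The $\ell_q$ distance of this function from $1/(1-\alpha z)$ is

$$O\big((k+1)|\Theta(\alpha)|e^{|x|/q}\big).\tag{18}$$

For $q=2$ this follows from $|\Theta|=1$ on the circle. For $q=1$, the coefficients of $(1-z^2)/(1-\alpha z)$ have $\ell_1$ norm at most $4$, and Hardy's inequality gives $\sum_s|\Theta_s|\le1+\pi\int|\Theta'|=1+\pi k$.

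Fix $\gamma\in(0,1)$. Choose a small spacing $\sigma$ and a large radius $R$, depending only on $\gamma$, such that for every $x$,

$$\sum_{x'\in\sigma\mathbb Z,\ |x-x'|\le R}\sigma\varphi(x-x')\ge(1-\gamma)\frac{\pi^2}2.$$

For each $x'\in\sigma\mathbb Z$ within distance $R$ of $I_n$, give $\Theta$ a zero at $\tanh(x'/2)$ with multiplicity

$$\Big\lceil\frac{2\sigma}{(1-\gamma)\pi^2}\big(f_n(x')+R+3\ln P\big)\Big\rceil.$$

Because $f_n$ is $1$-Lipschitz, $|\Theta(\alpha)|\le P^{-3}e^{-f_n(x)}$ for $x\in I_n$. The degree satisfies

$$k\le\frac2{(1-\gamma)\pi^2}\int_{I_n}f_n+O_\gamma(P\ln P)=O_\gamma(P^2).$$

For large $P$, the error (18) is thus at most $n^{1/q}\varepsilon$. Let $Y_n$ be spanned by the first $n$ coefficients of the functions in this rational space, together with the polynomial sequences above.

For fixed $x$, the positive values of $f_n(x)$ over dyadic $n\ge e^{|x|}$ sum to at most $qP^2/(2\ln2)+P$. Integrating over $|x|\le X$ gives

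$$\mathcal R_q(\varepsilon)\le\frac{2XP^2}{(1-\gamma)\pi^2\ln2}+O_\gamma\big((X+P)P\ln P\big).$$

The last term is $o(XP^2)$ by our assumptions.

Finally, $\|H\|_q^q\le L$ throughout the class. Choose $p=o(P)$ with $\ln(X+P)=o(p)$. Replacing $\varepsilon$ by $32^{-p}\varepsilon$ changes $P$ by a factor $1+o(1)$, and $\Delta=O(\ln(X+P))=o(p)$. Apply Theorem 1 and let $\gamma\to0$. ∎
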